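# Beyond Input Perturbation: Near-Optimal Private Shortest Paths under the $\ell_\infty$ Relation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the release of shortest paths in a public $n$-vertex graph with private non-negative edge weights, where neighboring inputs may differ by one on *every* edge. Aamand, Pagh and Retschmeier asked how much error such problems require, and when it is optimal to add noise to the weights and run a non-private algorithm. For shortest paths they left a gap between $\Omega(n)$ and $\tilde O(n^2)$. We close it up to logarithmic factors and show that input perturbation is polynomially suboptimal. The following bounds are for $(\varepsilon,\delta)$-differential privacy with constant $\varepsilon\le1$ and sufficiently small $\delta=1/\mathrm{poly}(n)$.

For all pairs, we construct in polynomial time a private synthetic graph in which every shortest path has additive error $\tilde O(n^{3/2})$. Error $\Omega(n^{3/2})$ is necessary even for one pair. In contrast, every mechanism that perturbs the weights edge by edge has error $\Omega(n^2)$, even if it publishes only the paths.

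For one pair joined by a shortest path with at most $k$ edges, the optimal error is $k^{3/2}$ up to factors polylogarithmic in $n$. Our upper bound holds for every $(\min,+)$ dynamic program of polynomial size. In contrast, for each fixed $\eta>0$, additive noise with an *arbitrary joint distribution* has error at least $k^{2-\eta}$ on complete graphs with $n\ge k^{C(\eta)}$ vertices.

**Keywords and phrases** differential privacy, shortest paths, synthetic graphs, dynamic programming, lower bounds

## 1 Introduction

In Sealfon's model of *edge-weight differential privacy* [21], a graph $G=(V,E)$ with $n$ vertices and $m$ edges is public, and its weights $w\in\mathbb R_{\ge0}^E$ are private. A mechanism that releases a path $P$ from $s$ to $t$ has *error* $w(P)-d_w(s,t)$, where $d_w$ denotes distance. We use the $\ell_\infty$ neighboring relation $\|w-w'\|_\infty\le1$. It models weights that aggregate data from many people, each of whom may affect many edges.

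The simplest approach is *input perturbation*: randomize the weights and hand them to an ordinary algorithm. Under the $\ell_1$ relation, Aamand, Pagh and Retschmeier [1] showed that it is optimal for spanning trees, perfect matchings and shortest paths. Under $\ell_\infty$, making the noisy weights themselves private requires a great deal of noise. However, they need not be published. Pagh, Retschmeier, Wu and Zhang [19] showed that much less noise suffices if only the minimum spanning tree is released, and that the resulting error $\tilde O(n^{3/2})$ is essentially optimal.

These results suggest that input perturbation might always suffice, provided that its privacy is analyzed carefully enough. Shortest paths under $\ell_\infty$ are a natural test case. The bounds recorded in [1] are $\Omega(n)$ and $\tilde O(n^2)$, and that paper asks whether the saving of $\sqrt n$ for spanning trees has an analogue for paths.

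> **Question:** What is the optimal error for shortest paths under $\ell_\infty$? Can a private synthetic graph attain it, and can input perturbation?

### 1.1 Our contributions

We determine the optimal error up to logarithmic factors. A private synthetic graph attains it for all pairs, while input perturbation does not. Table 1 summarizes the bounds. Throughout, $0<\varepsilon\le1$ and $0<\beta\le1/2$, and $0<\delta\le 1/2$ whenever $\delta$ appears.

| Problem | Privacy | Earlier upper bound | Our upper bound | Lower bound, all mechanisms | Lower bound, perturbation |
|---|---|---|---|---|---|
| All pairs | $(\varepsilon,\delta)$-DP | $\tilde O(n^2)$ | $\tilde O(n^{3/2})$ | $\Omega(n^{3/2})$ | $\Omega(n^2)$ |
| | $\varepsilon$-DP | $\tilde O(n^3)$ | $\tilde O(n^2)$ | $\Omega(n^2)$ | |
| One pair, $k$ edges | $(\varepsilon,\delta)$-DP | $\tilde O(k\min(k,\sqrt m))$ | $\tilde O(k^{3/2})$ | $\Omega(k^{3/2})$ | $k^{2-\eta}$ |

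**Table 1** Error of released paths under $\ell_\infty$, omitting a factor $1/\varepsilon$. The earlier bounds come from the Gaussian, Laplace and exponential mechanisms. The lower bounds assume $\delta\le\varepsilon/n$. The bound $k^{2-\eta}$ is for additive noise and $n\ge k^{C(\eta)}$.

**A near-optimal synthetic graph.** Our first mechanism decides adaptively which edges to measure accurately. It runs a private version of Dijkstra's algorithm from random roots, with a few accurate runs for long paths and many crude runs for short ones.

► **Theorem 1 (Synthetic graph).** *For every simple directed or undirected graph with non-negative weights, a polynomial-time $(\varepsilon,\delta)$-DP mechanism releases weights $\tilde w$ such that the following holds with probability at least $1-\beta$. We have $\tilde w\ge w$, and for all $s,t,h$ and every $s$-$t$ path $P$ with $h$ edges,*
$$d_{\tilde w}(s,t)\le w(P)+O\Big(\frac{n\sqrt h}{\varepsilon}\log^2(n/\beta)\sqrt{\log(1/\delta)}\Big).$$
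*Under $\varepsilon$-DP, the same holds with additive term $O(n^2\log^3(n/\beta)/\varepsilon)$.*

Every shortest $s$-$t$ path $\tilde P$ of the synthetic graph has $w(\tilde P)\le d_{\tilde w}(s,t)$. Its error is therefore $\tilde O(n^{3/2}/\varepsilon)$.

**Private dynamic programming.** For a single pair, the polynomial dependence on $n$ can be removed. This holds for any dynamic program built from minima and sums. Such a program is a $(\min,+)$ circuit, and the *size* of one of its solutions is the number of private weights that it adds up. Appendix B.2 gives formal definitions.

► **Theorem 2 (Dynamic programs).** *Consider a public $(\min,+)$ circuit with $S$ gates that has a solution of size at most $k$, where $k\ge 1$. An $(\varepsilon,\delta)$-DP mechanism running in time $\mathrm{poly}(S,k)$ returns such a solution. With probability at least $1-\beta$, its cost exceeds the minimum over solutions of size at most $k$ by*
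$$O\Big(\frac{k^{3/2}}{\varepsilon}\log(Sk/\beta)\sqrt{\log(1/\delta)}\Big).$$
*Under $\varepsilon$-DP, the bound is $O(k^2\log(Sk/\beta)/\varepsilon)$.*

The Bellman–Ford recurrence is a circuit with $O(km)$ gates. Its solutions are walks, which can be shortened to paths. Theorem 2 therefore gives an $s$-$t$ path within $\tilde O(k^{3/2}/\varepsilon)$ of every $s$-$t$ path with at most $k$ edges. The theorem also covers Viterbi decoding, weighted parsing and sequence alignment with private scores.

Standard tracing and packing arguments show that these worst-case bounds are nearly tight. For all pairs, take $k=n-1$ below.

► **Theorem 3 (All mechanisms).** *Let $k<n$ be sufficiently large and let $\delta\le\varepsilon/k$. Every $(\varepsilon,\delta)$-DP mechanism for an $s$-$t$ path in $K_n$ has error $\Omega(k^{3/2}/\varepsilon)$ with probability at least $1/120$, on some input whose shortest $s$-$t$ paths have at most $k$ edges. Under $\varepsilon$-DP, the bound is $\Omega(k^2/\varepsilon)$.*

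**Input perturbation is not optimal.** An *edge-wise perturbation* draws functions $F_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ from any joint distribution that does not depend on $w$, and sets $\tilde w_e=F_e(w_e)$. It then computes shortest paths under $\tilde w$. Ties are broken by numbering the edges $1,\dots,m$ and minimizing $\sum_{e\in P}2^e$. This class includes correlated noise, multiplicative noise and randomized rounding.

An *additive perturbation* is the special case $\tilde w_e=\max(0,w_e+Z_e)$, where $Z$ is an arbitrary random vector. The shortest path mechanisms of [1, 21] have this form. In the next two theorems, only the released paths are required to be private.

► **Theorem 4 (All pairs).** *Let $n$ be sufficiently large and let $\delta\le\varepsilon/n$. Suppose that an edge-wise perturbation on $K_n$ releases its shortest path for every pair and is $(\varepsilon,\delta)$-DP. Then on some input, with probability more than $1/300$, one of these paths has error $\Omega(n^2/\varepsilon)$.*

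► **Theorem 5 (One pair).** *For every $\eta\in(0,1)$ there is a constant $C$ such that the following holds for sufficiently large $k$, all $n\ge k^C$, and $\delta\le\varepsilon/12$. Suppose that an additive perturbation on $K_n$ releases its shortest $s$-$t$ path and is $(\varepsilon,\delta)$-DP. Then on some input whose shortest $s$-$t$ paths have at most $k$ edges, its error is at least $k^{2-\eta}/\varepsilon$ with probability more than $1/100$.*

Theorem 5 is our main technical result. The output has only about $k$ edges, so the amount of released information is not the obstacle. The obstacle is *superconcentration*.

Suppose that two disjoint networks join $s$ to $t$ by paths with $k$ edges. A neighboring input can change their relative cost by $k$, so privacy requires their noisy optima to fluctuate by about $k$. Independent noise of scale $\sigma$ makes a fixed path fluctuate by $\sigma\sqrt k$. This suggests $\sigma=\sqrt k$ and error $k^{3/2}$. We construct networks of polynomial size whose *optimum* fluctuates by only $\sigma k^{\eta}$, which forces $\sigma\ge k^{1-\eta}$. Placing them at random in $K_n$ makes the argument apply to correlated noise as well.

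**Organization.** Section 2 lists open problems. Appendix A collects standard tools, and Appendix B contains all proofs. We end with a discussion of previous work.

## 2 Conclusion and Open Problems

Under $\ell_\infty$, private synthetic graphs are more powerful than input perturbation. In the worst case, one synthetic graph answers all path queries almost as accurately as any mechanism can answer one. To achieve this, it must use the data to choose where to spend its privacy budget.

We do not know whether error $\tilde O(k^{3/2})$ is achievable for *every* family of $k$-element sets. Theorem 2 requires a small circuit, so it does not give this bound for the traveling salesman problem, for example. Theorem 5 shows that a general solution cannot consist of additive noise followed by an exact solver.

Theorem 5 also has two limitations. It needs $n$ to be polynomially larger than $k$, so it does not address a single pair with $k=\Theta(n)$. We have also not extended it to all edge-wise perturbations. Finally, our logarithmic factors may not be optimal, and Theorem 3 matches Theorem 1 only for $h=\Theta(n)$.

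## A Preliminaries

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(w)\in A]\le e^\varepsilon\Pr[\mathcal M(w')\in A]+\delta$$
for all events $A$ and all inputs with $\|w-w'\|_\infty\le1$. The case $\delta=0$ is $\varepsilon$-DP. Iterating the definition gives *group privacy*: inputs at distance at most $\Delta\in\mathbb N$ satisfy the same inequality with parameters $(\Delta\varepsilon,\Delta e^{\Delta\varepsilon}\delta)$. Running times are in the real-arithmetic model.

► **Fact 6 (Standard tools).**

1. *Laplace mechanism [10]. Adding $\mathrm{Lap}(1/\varepsilon')$ to one weight is $\varepsilon'$-DP. With probability $1-\gamma$, the noise has magnitude at most $\ln(1/\gamma)/\varepsilon'$.*
2. *Exponential mechanism [18]. Given $N$ public candidates with costs of sensitivity $\Delta$, an $\varepsilon'$-DP mechanism selects one whose cost is within $(2\Delta/\varepsilon')\ln(N/\gamma)$ of the minimum, with probability at least $1-\gamma$.*
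3. *Composition [4, 10]. An adaptive sequence of $\varepsilon_i$-DP mechanisms, with the $\varepsilon_i$ fixed in advance, is $(\sum_i\varepsilon_i)$-DP. It is $(\varepsilon,\delta)$-DP if $\sum_i\varepsilon_i^2\le\varepsilon^2/(8\Lambda)$, where $\Lambda=\ln(e/\delta)$.*

## B Results

We prove the upper bounds in Appendices B.1 and B.2, and the lower bounds in Appendices B.3 to B.5.

**Sign Recovery Lemma.** Two of the lower bounds use the following form of the tracing argument [2, 5, 11]. We include a proof for completeness.

► **Lemma 7.** *Let $d\ge1600$, $\delta\le\varepsilon/\sqrt d$ and $R=\sqrt d/(1200\varepsilon)$. There is a distribution $\mathcal D$ on a bounded interval $I$ such that every $(\varepsilon,\delta)$-DP mechanism mapping $x\in I^d$ to $y\in\{\pm1\}^d$ satisfies*
$$\Pr[x_iy_i<-R]\ge1/60,$$
*where $x\sim\mathcal D^d$ and $i\in[d]$ is uniform.*

**Proof.** Let $N=\lfloor d/(1600\varepsilon^2)\rfloor$ and $x=z_1+\dots+z_N$, with independent uniform $z_j\in\{\pm\frac12\}^d$. Each coordinate has standard deviation $\tau=\sqrt N/2$, and $R\le\tau/10$.

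Let $y'$ be the output after replacing $z_j$ by an independent copy. Put $\xi=\langle z_j,y\rangle$ and $\xi'=\langle z_j,y'\rangle$. The variable $\xi'$ has mean zero and variance $d/4$, so $\mathbb E\xi'_+=\mathbb E\xi'_-\le\sqrt d/4$. The two inputs are neighbors, and $|\xi|,|\xi'|\le d/2$. Integrating the privacy inequality over both tails gives
$$\mathbb E\xi\le(e^\varepsilon-e^{-\varepsilon})\sqrt d/4+\delta d\le2\varepsilon\sqrt d.$$
Summing over $j$ yields $\mathbb E[x_iy_i]\le2\varepsilon N/\sqrt d\le\tau/10$.

Since $\mathbb Ex_i^4\le3\tau^4$, Hölder's inequality gives $\mathbb E|x_i|\ge\tau/\sqrt3$. Therefore
$$\mathbb E\big[|x_i|\,\mathbb 1(x_iy_i<-R)\big]\ge\tfrac12\big(\mathbb E|x_i|-\mathbb E[x_iy_i]\big)-R\ge0.138\,\tau.$$
By Cauchy–Schwarz, the probability in question is at least $0.138^2>1/60$. ◀

### B.1 A Private Synthetic Graph for All Pairs

Fix a failure probability $\gamma$. For a privacy parameter $\varepsilon'$, let $\lambda=(2/\varepsilon')\ln(m/\gamma)$. To *measure* an edge $e$ means to release
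$$\hat w_e=\max\big(0,\;w_e+\mathrm{Lap}(1/\varepsilon')+\lambda\big).$$
A measurement *succeeds* if $w_e\le\hat w_e\le w_e+2\lambda$. A selection below succeeds if its cost is within $\lambda$ of the minimum. Each operation fails with probability at most $\gamma$.

■ **Algorithm 1** PrivateDijkstra$(r,\varepsilon')$

1. Set $A=\{r\}$ and $D(r)=0$.
2. While some edge leaves $A$:
   - Select an edge $(u,v)$ with $u\in A$, $v\notin A$ by the $\varepsilon'$-DP exponential mechanism with cost $D(u)+w_{uv}$.
   - Measure that edge, set $D(v)=D(u)+\hat w_{uv}$, and add $v$ to $A$.

The labels $D$ depend only on earlier outputs, so the costs have sensitivity one. The next lemma shows that the error at a vertex depends on the length of a comparison path, rather than on the number of iterations.

► **Lemma 8.** *If all operations succeed, then $D(v)\le w(P)+3\lambda h$ for every $r$-$v$ path $P$ with $h$ edges.*

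**Proof.** We use induction on the order in which vertices enter $A$. The claim holds for $r$. Just before another vertex $v$ enters, some edge $(x,y)$ of $P$ leaves $A$. Apply the induction hypothesis to the prefix of $P$ ending at $x$. As the weights are non-negative,
$$D(x)+w_{xy}\le w(P)+3\lambda(h-1).$$
The selected edge has cost at most $\lambda$ larger than the left side, and its measurement adds at most $2\lambda$. ◀

■ **Algorithm 2** SyntheticGraph

1. Let $J=\lfloor\log_2n\rfloor+1$. Measure every edge with parameter $\varepsilon_0$.
2. For $j=0,\dots,J-1$, sample $q_j=\lceil4n2^{-j}\ln(n/\beta)\rceil$ independent uniform roots. From each root, run Algorithm 1 with parameter $\varepsilon_j$, both in $G$ and in $G$ with all edges reversed.
3. For each edge $e$, return the smallest of its measurements as $\tilde w_e$.

**Proof of Theorem 1.** Level $j$ performs at most $T_j=5nq_j$ operations, counting the initial measurements at level 0. Set
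$$\varepsilon_j=\frac{\varepsilon}{\sqrt{8\Lambda JT_j}},\qquad\gamma=\frac{\beta}{2\sum_jT_j}.$$
Privacy follows from Fact 6. With probability at least $1-\beta/2$ all operations succeed, and then $\tilde w\ge w$. Since $T_j=O(n^22^{-j}\log(n/\beta))$, the value of $\lambda$ at level $j$ is
$$\lambda_j=O\big(n2^{-j/2}\log^2(n/\beta)\sqrt\Lambda/\varepsilon\big).$$

For each triple $(s,t,h)$ with $h\ge1$, fix a lightest $s$-$t$ path with exactly $h$ edges, if one exists. It suffices to treat these at most $n^3$ paths. If $2^j\le h<2^{j+1}$, the path avoids all roots of level $j$ with probability at most $(\beta/n)^4$. Hence, with probability at least $1-\beta/2$, every fixed path contains a root of its level.

Let $P$ be one of these paths and let $r$ be such a root. Each label computed from $r$ is the measured weight of a path, so it bounds the corresponding $\tilde w$-distance from above. Applying Lemma 8 to the two parts of $P$ gives
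$$d_{\tilde w}(s,t)\le d_{\tilde w}(s,r)+d_{\tilde w}(r,t)\le w(P)+3\lambda_jh.$$
This is the claimed bound. For $\varepsilon$-DP, set $\varepsilon_j=\varepsilon/(JT_j)$. Then $\lambda_jh=O(n^2\log^3(n/\beta)/\varepsilon)$. ◀

### B.2 Private Dynamic Programming

A *$(\min,+)$ circuit* is a sequence of gates, one of which is the output. Each gate is a private variable $w_e$, a public constant, or the minimum or sum of two earlier gates.

A *solution* of a gate is a tree obtained by expanding that gate. At a minimum we choose one input and expand it. At a sum we expand both inputs separately. The *cost* of a solution is the sum of its leaves. Its *size* is the number of variable leaves, counted with multiplicity.

We also use *partial solutions*, in which exactly one node is left unexpanded. This node is the *hole*, and it has cost and size zero. There are two kinds of subproblem:

- The *full* subproblem $(g,d)$ ranges over solutions of gate $g$ with size exactly $d$.
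- The *partial* subproblem $(g,g',d)$ ranges over partial solutions of $g$ with size exactly $d$ and with a hole at gate $g'$.

Whether a subproblem is feasible is public, and we consider only feasible ones. For $d\le k$, their optimal costs can be computed in time $\mathrm{poly}(S,k)$ by processing the gates in order. The optimal cost of a subproblem of size $d$ has sensitivity at most $d$. Subproblems of size zero are solved exactly, and their solutions are represented by pointers into this computation.

A *split* of a subproblem of size $d\ge1$ is one of the following lists. In the first two cases, $g_0$ is a sum gate with inputs $g_1,g_2$ in either order, and $d_0+d_1+d_2=d$.

1. For $(g,d)$ with $d\ge2$: the list $(g,g_0,d_0),(g_1,d_1),(g_2,d_2)$, with all $d_i\le d/2$.
2. For $(g,g',d)$: the list $(g,g_0,d_0),(g_1,g',d_1),(g_2,d_2)$, with $d_0,d_1\le d/2$.
3. For $(g,1)$: a variable gate $g_0$, which becomes a fixed leaf, together with $(g,g_0,0)$.

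The cost of a split is the sum of the optimal costs of its parts. It has sensitivity at most $d$, and there are at most $2S(k+1)^2$ splits.

► **Lemma 9.** *The optimal cost of a subproblem of positive size equals the minimum cost of its splits.*

**Proof.** Solutions of the parts can be glued together, so no split costs less than the optimum. For the converse, take an optimal tree. In case 3, cut it at its variable leaf. In case 1, take a lowest node with more than $d/2$ variable leaves below it. In case 2, take the lowest such node on the path from the root to the hole. In both cases this node is a sum. Cutting above it and above its two children gives a split with the required sizes. ◀

**Proof of Theorem 2.** First select a size $d\le k$ for the output gate by the exponential mechanism, using the optimal costs. Then repeatedly replace a pending subproblem by a split, also selected by the exponential mechanism. By Lemma 9, the final excess cost is the sum of the errors of all selections.

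Assign a subproblem of size $d\ge1$ to *class* $i=\lceil\log_2d\rceil$. Every part of a split lies in a lower class or needs no further selection, with one exception: a partial subproblem may produce a full one in the same class. We process the classes in decreasing order, with partial subproblems first in each class.

The partial subproblems of class $i$ account for disjoint sets of variable leaves of the output, so there are at most $k/2^{i-1}$ of them. The same holds for the full ones. Counting the initial selection in class $\lceil\log_2k\rceil$, class $i$ makes at most $6k/2^i$ selections. We pad with dummy selections so that their number is fixed in advance.

Use privacy parameter $\varepsilon_i=2^{i/4}\varepsilon_0$ in class $i$. Then
$$\sum_i\frac{6k}{2^i}\,\varepsilon_i^2\le21k\varepsilon_0^2,\qquad\sum_i\frac{6k}{2^i}\,\varepsilon_i\le15k\varepsilon_0.$$
Thus $\varepsilon_0=\varepsilon/\sqrt{168k\Lambda}$ gives $(\varepsilon,\delta)$-DP, and $\varepsilon_0=\varepsilon/(15k)$ gives $\varepsilon$-DP. There are at most $12k$ selections. With probability at least $1-\beta$, their total error is at most
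$$\sum_i\frac{6k}{2^i}\cdot\frac{2\cdot2^i}{\varepsilon_i}\ln\frac{24Sk(k+1)^2}{\beta}=O\Big(\frac{k}{\varepsilon_0}\log(Sk/\beta)\Big).\qquad◀$$

### B.3 Lower Bounds for All Mechanisms

A *triangle* $(a,u,b)$ with value $x$ has weights $w_{au}=w_{ub}=W$ and $w_{ab}=2W+x$. It offers two routes from $a$ to $b$. We decode the route through $u$ as $y=1$ and the direct route as $y=-1$. If $xy<0$, the chosen route is heavier than the other by $|x|$.

A *chain* of $g$ triangles consists of $(a_{i-1},u_i,a_i)$ for $i\in[g]$, on $2g+1$ distinct vertices. All other edges of $K_n$ have weight $10nW$. We always take $W$ larger than twice every possible $|x|$, and larger than the error bound being proved. An $a_0$-$a_g$ path that leaves the chain therefore has too much error. Every other $a_0$-$a_g$ path chooses one route in each triangle.

**Proof of Theorem 3.** Use a chain from $s$ to $t$ with $g=\lfloor k/2\rfloor$ triangles. Decode the output as $y\in\{\pm1\}^g$, arbitrarily if it leaves the chain. This is a private function of the values $x$.

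Draw $x$ as in Lemma 7, with $d=g$. The expected fraction of indices with $x_iy_i<-R$ is at least $1/60$. Hence this fraction is at least $1/120$ with probability at least $1/120$. The error is then at least $Rg/120=\Omega(k^{3/2}/\varepsilon)$.

For $\varepsilon$-DP we use packing [13]. Let $x$ be uniform in $\{\pm R\}^g$, where now $R=\lfloor g/(16\varepsilon)\rfloor$. By Hoeffding's inequality, the output on input $0$ agrees with the signs of $x$ in at least $3g/4$ positions with probability at most $e^{-g/8}$. By group privacy, the output on input $x$ does so with probability at most $e^{-g/16}$. Otherwise the error is at least $Rg/4=\Omega(k^2/\varepsilon)$. ◀

### B.4 Edge-Wise Perturbation for All Pairs

All-pairs paths can reveal the preferred route in $\Theta(n^2)$ triangles. Privacy then forces mistakes of size $\Omega(n/\varepsilon)$. An edge-wise perturbation cannot tell where a triangle is being used, so it makes the same mistakes in a chain, where they add up.

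**Proof of Theorem 4.** Let $g=\lfloor(n-1)/2\rfloor$. Take $\mathcal D$ and $R=g/(1200\varepsilon)$ from Lemma 7 with $d=g^2$, and put $\alpha=Rg/150$. Suppose that on every input, all paths have error below $\alpha$ except with probability at most $1/300$. We use the same $W$ throughout.

Call a triangle *misleading* if $|x|>R$ and the perturbed weights, together with the tie-breaking rule, prefer its heavier route. This depends only on the three vertices, on $x$, and on the functions $F_e$. Let $p$ be the probability of being misleading for three random distinct vertices and $x\sim\mathcal D$.

Choose random distinct vertices $u,a_1,\dots,a_g,b_1,\dots,b_g$. Form all $g^2$ triangles $(a_i,u,b_j)$, with independent values $x_{ij}\sim\mathcal D$, and give the other edges weight $10nW$. The distance from $a_i$ to $b_j$ is at most $2W$. Every $a_i$-$b_j$ path other than the two triangle routes weighs at least $3.5W$.

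Decode the released $a_i$-$b_j$ path as $y_{ij}$, arbitrarily if it is neither route. When all errors are below $\alpha$, each released path is the preferred route of its triangle. In that case $x_{ij}y_{ij}<-R$ implies that the triangle is misleading. Lemma 7 gives $1/60\le p+1/300$, so $p\ge1/75$.

Now place a chain of $g$ triangles on random distinct vertices, with independent values from $\mathcal D$. Each triangle is misleading with the same probability $p$. With probability at least $1/150$, at least $g/150$ of them are misleading. The released $a_0$-$a_g$ path either leaves the chain or follows the preferred route in every triangle. In both cases its error is at least $\alpha$, a contradiction. ◀

### B.5 Additive Perturbation for One Pair

We now prove Theorem 5. The proof has three parts. Small error forces the noise to be nearly constant on random edges. Such noise makes the optimum of a hierarchical network highly concentrated. That concentration violates privacy.

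**Parameters.** Fix a power of two $L\ge2$ with $240\log_2L\le L^{\eta/4}$. Define the constants
$$a=2L+1,\quad r=\lceil16(a+1)/\eta\rceil+2,\quad b=2r+4,\quad K=6b+1,\quad C=4a+10,$$
and put
$$\alpha=k^{2-\eta}/\varepsilon,\qquad\theta=k^{-\eta/8},\qquad\sigma=\frac{\alpha}{\theta^3k}=\frac{k^{1-5\eta/8}}{\varepsilon},\qquad N=k^{2a+1},\qquad\Delta=\lfloor1/\varepsilon\rfloor.$$
Asymptotic notation refers to $k\to\infty$, with constants depending only on $\eta$. Assume for contradiction that
$$\Pr[\text{error}\ge\alpha]\le1/100\tag{1}$$
on every input whose shortest $s$-$t$ paths have at most $k$ edges.

**Templates.** A *template* is a layered graph with first layer $\{s\}$, last layer $\{t\}$ and at most $k+1$ layers. Its edges join consecutive layers and carry *offsets* in $[0,\sigma+\Delta]$. A path is *forward* if each of its edges advances one layer.

We *place* a template by mapping its vertices other than $s,t$ independently and uniformly to $U=V\setminus\{s,t\}$. Our templates have at most $k^{2a+4}$ vertices, so the placement is injective with probability $1-o(1)$. An injective placement defines an input: template edges have weight $W$ plus their offset, and all other edges have weight $10nW$.

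Choose $W$ so large that $W>10n(\|Z\|_\infty+\sigma+\Delta)$ with probability at least $1-1/k$. On this event nothing is clipped, and both the true and the perturbed shortest paths are forward paths. Up to events of probability $o(1)$, the mechanism therefore *returns a forward path minimizing noise plus offset*. We use this description from now on. We write $Z(u,v)=Z(v,u)$ for the noise and set $Z(u,u)=0$, so that all quantities are defined for every placement.

#### B.5.1 Small error constrains the noise

Fix a realization of $Z$ and a number $c$, and let $Z'=Z-c$. A pair $u,v\in U$ is *normal* if $|Z'(u,v)|\le3\sigma$. A vertex is *good* if it forms a normal pair with all but at most a $\theta$ fraction of $U$. A sequence $u_0,\dots,u_d$ is *low* if $u_0$ and $u_d$ are good and
$$\sum_{i=1}^dZ'(u_{i-1},u_i)<-K\sigma.$$

We call $Z$ *tame* if, for some $c$, both of the following hold for independent uniform vertices of $U$:

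- **(T1)** A pair is normal with probability at least $1-\theta^2$.
- **(T2)** For each $1\le d\le2r$, a sequence $u_0,\dots,u_d$ is low with probability at most $1/N$.

By Markov's inequality, (T1) implies that a random vertex is good with probability at least $1-\theta$. A union bound gives a second consequence of (T1):

$(*)$ If two good vertices are joined through at least one and at most $O(1)$ fresh random vertices, all edges of the resulting path are normal with probability $1-O(\theta)$.

► **Lemma 10.** *The noise $Z$ is tame with probability at least $0.98-o(1)$.*

**Proof.** We give two templates. Every $Z$ that is not tame will cause error at least $\alpha$ on one of them, with probability $1-o(1)$ over the placement. The lemma then follows by applying (1) to each template.

*First template.* For independent uniform $x,y,u,u'\in U$, let
$$q=\Pr\big[\,|Z(x,u)+Z(u,y)-Z(x,u')-Z(u',y)|>\sigma\,\big].$$
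Put $g=\lfloor k/2\rfloor-1$ gadgets in series, and attach $s$ and $t$ to the two ends. Each gadget consists of two parallel branches with two edges each. One branch has total offset $\sigma$, and all other offsets are zero.

By symmetry, the branch with offset $\sigma$ is strictly preferred with probability $q/2$. The odd-numbered gadgets are vertex-disjoint, so these events are independent for them. If $q>\theta^2/6$, Chebyshev's inequality shows that at least $\theta^2g/50$ of the events occur with probability $1-o(1)$. The error is then at least $\sigma\theta^2g/50\ge\alpha$.

Suppose instead that $q\le\theta^2/6$. We show that (T1) holds. Write $D(x)=Z(x,u)-Z(x,u')$. The expression defining $q$ is $D(x)+D(y)$, and for a further independent vertex $z$,
$$2D(x)=\big(D(x)+D(y)\big)+\big(D(x)+D(z)\big)-\big(D(y)+D(z)\big).$$
So resampling one endpoint of a random pair changes its noise by more than $1.5\sigma$ with probability at most $3q$. Resampling both endpoints in turn gives
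$$\Pr\big[\,|Z(x,u)-Z(x',u')|>3\sigma\,\big]\le6q\le\theta^2.$$
By averaging, some fixed pair $(x',u')$ satisfies this bound. Then (T1) holds with $c=Z(x',u')$.

*Second template.* Put $g=\lfloor(k-2)/b\rfloor$ gadgets in series, and again attach $s$ and $t$. Each gadget has one branch with offset zero and $kN$ branches with total offset $\sigma$. Every branch has $b$ edges.

Suppose that (T1) holds but (T2) fails for some $d$. Both ends of a given gadget are good with probability $1-o(1)$. Condition on such ends, and number the vertices of each branch $0,\dots,b$. By $(*)$, with probability at least $(1-o(1))/N$, vertices $2,\dots,d+2$ of a given branch form a low sequence and all its other edges are normal. The branches are conditionally independent, so with probability $1-o(1)$ some branch with offset $\sigma$ has this property. Its $Z'$-weight plus offset is less than
$$-K\sigma+3b\sigma+\sigma=-3b\sigma.$$

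Also by $(*)$, the branch with offset zero has $Z'$-weight at least $-3b\sigma$ with probability $1-o(1)$. Thus each gadget contributes error $\sigma$ with probability $1-o(1)$. By Markov's inequality, the total error is at least $\sigma g/2\ge\alpha$ with probability $1-o(1)$. ◀

#### B.5.2 Taking minima suppresses fluctuations

For a bounded random variable $Y$, let $\mu_i(Y)$ be the expected minimum of $2^i$ independent copies. We measure its fluctuations by
$$\operatorname{fl}(Y)=\sup_{i\ge1}\frac{\mu_0(Y)-\mu_i(Y)}{i}.$$
Two properties follow directly. For an independent copy $Y'$,
$$\mathbb E|Y-Y'|=2\big(\mu_0(Y)-\mu_1(Y)\big)\le2\operatorname{fl}(Y).\tag{2}$$
If $|\tilde Y-Y|\le\zeta$ always, then
$$\operatorname{fl}(\tilde Y)\le\operatorname{fl}(Y)+2\zeta.\tag{3}$$

Summing $L$ independent copies multiplies the standard deviation by $\sqrt L$. Taking the minimum of a random number of such sums removes almost all of this growth.

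► **Lemma 11.** *Let $T$ be the sum of $L$ independent copies of $Y$, and let $Y_u$ be the minimum of $2^u$ independent copies of $T$. Then*
$$\frac1L\sum_{u=0}^{L-1}\operatorname{fl}(Y_u)\le240\log_2L\cdot\operatorname{fl}(Y).$$

**Proof.** Let $f=\operatorname{fl}(Y)$. If $f=0$, then $Y$ is constant by (2), so assume $f>0$. Put $Q=\mathbb EY-Y$. By (2) and Jensen's inequality, $\mathbb EQ_-=\frac12\mathbb E|Q|\le f$.

Let $Q^*$ be the maximum of $2^i$ copies of $Q$, where $i\ge0$. Then $\mathbb EQ^*_+\le\mathbb EQ^*+\mathbb EQ_-\le(i+1)f$. Markov's inequality gives $\Pr[Q^*>2(i+1)f]\le1/2$, and hence $\Pr[Q>2(i+1)f]\le2^{-i}$. It follows that
$$\mathbb Ee^{Q/(8f)}\le e^{1/4}+\sum_{i\ge0}2^{-i}e^{(i+2)/4}\le e^2.$$
Bounding a maximum of exponentials by their sum and using Jensen's inequality, we obtain
$$\mu_0(T)-\mu_v(T)\le8f(v\ln2+2L)\le16f(L+v)\qquad(v\ge0).\tag{4}$$

Let $\rho_v=\mu_v(T)-\mu_{v+1}(T)\ge0$. Since $\mu_i(Y_u)=\mu_{u+i}(T)$, the number $\operatorname{fl}(Y_u)$ is the supremum over $i\ge1$ of the averages
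$$A_{u,i}=\frac{\rho_u+\dots+\rho_{u+i-1}}{i}.$$
For $i>L$ and $u<L$, equation (4) gives $A_{u,i}\le48f$. For $i\le L$, we have $A_{u,i}\le2A_{u,p}$, where $p\le L$ is the least power of two that is at least $i$. For each such $p$, equation (4) gives
$$\frac1L\sum_{u<L}A_{u,p}\le\frac1L\sum_{v<2L}\rho_v\le48f.$$
There are $1+\log_2L$ choices of $p$. The average of $\operatorname{fl}(Y_u)$ is therefore at most $48f+96f(1+\log_2L)\le240f\log_2L$. ◀

#### B.5.3 A network with a concentrated optimum

We would like to iterate Lemma 11 in a series-parallel network. The difficulty is that subnetworks sharing a vertex need not have independent noise. We therefore keep them vertex-disjoint and connect them by wide links.

A *cloud* is a set of $r$ vertices in one layer. A *stem* consists of $r$ clouds in consecutive layers, with a complete bipartite graph between consecutive clouds. To *join* one stem to another, we put a complete bipartite graph between the last cloud of the former and the first cloud of the latter.

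Let $J$ be the largest integer with $6rL^J\le k$, so that $L^J=\Theta(k)$. Draw $M_0,\dots,M_{J-1}$ independently and uniformly from $\{2^0,2^1,\dots,2^{L-1}\}$. Define *blocks* recursively:

- A block of level 0 is a single stem.
- A block of level $j+1$ has a first stem, a last stem, and $M_j$ disjoint branches between them. Each branch consists of $L$ blocks of level $j$ joined in series, and is joined to the first and the last stem.

Our last template consists of an initial stem, two parallel blocks $B^+$ and $B^-$ of level $J$, and a final stem. We connect $s$ to the first cloud and $t$ to the last cloud.

A forward path through a block of level $j$ visits $t_j$ stems, where $t_0=1$ and $t_{j+1}=Lt_j+2$. Thus $L^j\le t_j\le3L^j$, and forward $s$-$t$ paths have $r(t_J+2)+1\le k$ edges. A block of level $j$ contains at most $4^{Lj}$ stems, so the template has at most $k^a$ stems.

► **Lemma 12.** *Fix a tame $Z$. Let $X^+$ and $X^-$ be the minimum noise of a forward $s$-$t$ path through $B^+$ and $B^-$, respectively. With probability $1-o(1)$ over the $M_j$ and the placement,*
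$$|X^+-X^-|<\Delta L^J.$$

**Proof.** All forward $s$-$t$ paths have equally many edges, so we may use $Z'$ in place of $Z$. The *anchor* of a stem is the first of its $r-2$ interior clouds that consists only of good vertices. Let $\mathcal E$ be the event that both of the following hold:

1. Every stem has an anchor.
2. Whenever one stem is joined to another, and $u,v$ are good vertices in interior clouds of the first and the second, the lightest forward $u$-$v$ path has $Z'$-weight in $[-K\sigma,K\sigma]$.

A given stem lacks an anchor with probability at most $(r\theta)^{r-2}$. For the second condition, fix two such template vertices. Their distance is between $3$ and $2r$. They are connected by $r$ internally disjoint forward paths. Given that both vertices are good, $(*)$ shows that one of these paths has only normal edges, except with probability $O(\theta^r)$. Its weight is at most $6r\sigma\le K\sigma$. There are at most $r^{2r}$ forward paths between the two vertices, so by (T2), one of them is low with probability $O(1/N)$. Altogether,
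$$\Pr[\neg\mathcal E]=O\big(k^{2a}(\theta^{r-2}+1/N)\big)=o(1).$$

For a block $B$, let $X(B)$ be the minimum $Z'$-weight of a forward path from the anchor of its first stem to the anchor of its last stem. At level 0 we have $X(B)=0$. Let $B_{i,1},\dots,B_{i,L}$ be the blocks on branch $i$ of $B$. We claim that on $\mathcal E$,
$$\Big|X(B)-\min_i\sum_{l=1}^LX(B_{i,l})\Big|\le\zeta,\qquad\zeta:=(L+1)K\sigma.\tag{5}$$
For the lower bound on $X(B)$, cut an optimal path at the first and last anchors of the blocks on its branch. This gives $L$ pieces inside those blocks and $L+1$ connecting pieces. Each connecting piece weighs at least $-K\sigma$. For the upper bound, take optimal pieces in the blocks of the best branch, and connect them by paths of weight at most $K\sigma$.

Conditioning on $\mathcal E$ would destroy independence, so we define a truncated value $Y(B)$. At level 0, let $Y(B)=0$. At higher levels, let $Y(B)$ be the point nearest to $X(B)$ in the interval of radius $\zeta$ around $\min_i\sum_lY(B_{i,l})$. If $X(B)$ is undefined, use the center of this interval. By (5) and induction, $Y(B)=X(B)$ on $\mathcal E$.

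The variable $Y(B)$ is bounded and depends only on the placement of the vertices of $B$. Given the $M_j$, the values of distinct blocks of level $j$ are therefore independent and identically distributed. Let $f_j$ be their common value of $\operatorname{fl}$. It depends only on $M_0,\dots,M_{j-1}$. Lemma 11 and (3) give $f_0=0$ and
$$\mathbb E[f_{j+1}\mid M_0,\dots,M_{j-1}]\le240\log_2L\cdot f_j+2\zeta\le L^{\eta/4}f_j+2\zeta.$$
Consequently,
$$\mathbb Ef_J=O(\sigma k^{\eta/4})=O(k^{1-3\eta/8}/\varepsilon).$$

Finally, let $X_0$ be the weight of a lightest forward path from $s$ to the anchor of the initial stem, plus that of a lightest forward path from the anchor of the final stem to $t$. On $\mathcal E$, the argument for (5) shows that $X^\pm$ is within $2K\sigma$ of $X_0+X(B^\pm)$. Hence on $\mathcal E$,
$$|X^+-X^-|\le|Y(B^+)-Y(B^-)|+4K\sigma.$$
By (2), the right side has expectation $o(k/\varepsilon)$. Since $\Delta L^J=\Omega(k/\varepsilon)$, Markov's inequality completes the proof. ◀

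**Proof of Theorem 5.** Consider two inputs with the same $M_j$ and the same placement. In $w^+$, every edge inside $B^-$ has offset $\Delta$. In $w^-$, every edge inside $B^+$ has offset $\Delta$. All other offsets are zero.

A forward path through the penalized block pays total offset at least $\Delta L^J$. Let $p^\pm$ be the probability that the output on $w^\pm$ passes through $B^+$, averaged over the $M_j$ and over injective placements. Lemmas 10 and 12 give
$$p^+\ge0.98-o(1),\qquad p^-\le0.02+o(1).$$
For each placement, however, $\|w^+-w^-\|_\infty=\Delta\le1/\varepsilon$. Group privacy and averaging yield
$$p^+\le e\,p^-+e\,\delta/\varepsilon\le0.02e+e/12+o(1)<0.3.$$
This contradiction refutes (1). ◀

## Previous Work

**Private graph optimization.** Sealfon [21] introduced the model and gave shortest path guarantees under $\ell_1$ in terms of the number of edges on a path. Aamand, Pagh and Retschmeier [1] obtained the optimal $\ell_1$ error $O(n/\varepsilon)$ with clipped Laplace noise. For paths under $\ell_\infty$, they proposed an inefficient exponential mechanism and asked about a private version of Dijkstra's algorithm. Imola, Pagh and Retschmeier [15] give further $\ell_1$ lower bounds by reconstruction.

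For spanning trees under $\ell_\infty$, Hladík and Tětek [14] studied pure privacy, and Pagh et al. [19] established the near-optimality of input perturbation under approximate privacy. The latter result is the reason that Theorems 4 and 5 allow the noisy weights to stay secret. Algorithm 1 is modeled on Pinot's private version of Prim's algorithm [20].

**Shortest paths and distances.** Sampling vertices to hit long paths goes back to Ullman and Yannakakis [22]. Related constructions appear in Zwick's multiscale algorithm [24] and in distance preservers [3]. Sampling has also been used to release numerical distances under $\ell_1$ [7, 12]; see [25, 26] for recent work on private distances. Those bounds concern the values of distances, whereas ours concern the true weight of released paths.

**Dynamic programming.** We follow Jukna [16] in modeling dynamic programs by $(\min,+)$ circuits. The decomposition into solutions with holes is the depth-reduction idea of Valiant, Skyum, Berkowitz and Rackoff [23]. Recursive use of the exponential mechanism appears, for example, in private quantile estimation [17]. Theorem 2 combines these ideas with a privacy budget that depends on the size of each subproblem.

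**Superconcentration.** Optima of random systems often fluctuate much less than individual solutions do; see Chatterjee [6]. Our network is a variant of the hierarchical lattices studied by Derrida and Griffiths [9], and identity (2) is the starting point of the Dekking–Host argument [8]. The random branching and the wide links let us bound the fluctuations without assuming independent noise or any particular noise distribution.
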